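# On the undecidability of lift-and-project ranks under graph operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lovász–Schrijver operators $N_0$ and $N$ on the fractional stable set polytope. Lipták and Tunçel (2003) and Aguilera, Escalante and Fekete (2014) investigated how local graph operations affect the corresponding ranks. We show that this question has no general algorithmic answer. For every sufficiently large fixed $k$ there is a fixed local operation for which it is undecidable whether its iteration ever raises the rank of a given graph of rank $k$. For such $k$, having rank at most $k$ is coNP-complete on graphs of bounded pathwidth, and cannot be expressed in monadic second-order logic. For the rank of a facet, rather than of a graph, we obtain undecidability for every $k\ge3$ using only sequential lifting, odd subdivision and clique subdivision.

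*Keywords:* Operations in graphs, Lift-and-project operators, Stable set, Undecidability

## 1. Introduction

Lovász and Schrijver [11] associated with every polytope $\mathcal K\subset[0,1]^n$ two decreasing sequences of polytopes, $N_0^k(\mathcal K)$ and $N^k(\mathcal K)$, which reach the convex hull of its 0–1 points after at most $n$ steps. As in [1], we let $N_\sharp$ stand for either operator. When $\mathcal K$ is the fractional stable set polytope of a graph $G$, we write $N_\sharp^k(G)$. The *rank* $r_\sharp(G)$ is the least $k$ for which $N_\sharp^k(G)$ is the stable set polytope $\mathrm{STAB}(G)$. The rank $r_\sharp(\pi)$ of a valid inequality $\pi$ is the least $k$ for which $\pi$ holds on $N_\sharp^k(G)$.

The graphs of rank 0 are the bipartite graphs. Those of rank at most 1 are the t-perfect graphs [11], which can be recognized efficiently among claw-free graphs [4]. Much less is known from the second step on, where the two operators may already differ [2].

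One of the main tools at these levels has been the use of graph operations. Lipták and Tunçel [9] proved that odd subdivision, star subdivision and stretching never lower the rank of a graph. Aguilera, Escalante and Fekete [1] extended Wolsey's facet-producing procedures [16] to the intermediate relaxations. They also introduced the clique subdivision of an edge, and showed that it sometimes preserves the rank and sometimes raises it. Au and Tunçel [3] follow a similar approach for the semidefinite operator.

These results suggest a general question. *Given a local operation, a graph and a number $k$, do all the graphs obtained by iterating the operation have rank at most $k$?* For instance, repeated clique subdivision turns $K_4$ into the odd wheels, all of which have rank 2.

There is reason to expect an algorithm. The graphs generated in this way have bounded pathwidth, so their stable set problem is easy. Moreover, the analogous question is decidable for every property expressible in monadic second-order logic [5], such as being bipartite or perfect. Nevertheless, we prove the following for both operators.

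- For every sufficiently large $k$ there is a fixed local operation for which the question is undecidable (Theorem 5.2).
- For every sufficiently large fixed $k$, deciding whether $r_\sharp(G)\le k$ is coNP-complete on graphs of pathwidth $O(k)$. No monadic second-order sentence expresses this property (Theorem 5.4). This rules out every characterization by forbidden structures that can be stated in that logic, as odd holes and odd antiholes can.
- For every $k\ge3$ there is a fixed sequence of liftings, odd subdivisions and clique subdivisions for which it is undecidable whether all the facets it generates from a given facet have rank at most $k$ (Theorem 6.3).

The threshold for $k$ in the first two results is very large, and the operation in the first is built for the purpose. The third uses only known operations, but concerns a facet and not the whole graph.

It is known that piecewise linear maps can simulate computation [8], and that particular combinatorial relaxations can encode arbitrary linear systems [15]. The additional difficulty with the rank of a graph is that all weight vectors must be controlled, including those unrelated to the encoding. We do this with a weighted analogue of the even pairs of Fonlupt and Uhry [6]. Two nodes will act as if they were adjacent only when the weights satisfy a list of strict inequalities. If the lists can be satisfied together, the graph behaves like a very large clique. Otherwise, a supermodularity argument bounds its rank.

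Section 2 collects notation and two lemmas. In Section 3 we express linear inequalities by trees, and in Section 4 we build the graphs and estimate their ranks. Section 5 contains the results on graphs and Section 6 the result on facets.

## 2. Preliminaries

Graphs are finite and simple, and node weights are nonnegative. We write $x(S)=\sum_{v\in S}x_v$, $y^+=\max\{y,0\}$, and $\chi^S$ for the incidence vector of $S$. For $G=(V,E)$, the polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets, and

$$N_\sharp^0(G)=\mathrm{FRAC}(G)=\{x\in[0,1]^V: x_u+x_v\le1\text{ for }[u,v]\in E\}.$$

### 2.1. The $N_0$ and $N$ operators

For a polytope $\mathcal K\subset[0,1]^V$,

$$N_0(\mathcal K)=\bigcap_{v\in V}\operatorname{conv}\{x\in\mathcal K:x_v\in\{0,1\}\}.$$

A point $x$ is in $N(\mathcal K)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup V$, such that $Y\mathbf e_0=\operatorname{diag}(Y)=(1,x)$ and all the vectors $Y\mathbf e_v$ and $Y(\mathbf e_0-\mathbf e_v)$ lie in the cone generated by $\{1\}\times\mathcal K$.

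We use the following standard facts [9,11].

- **(F1)** $\mathrm{STAB}(G)\subset N^k(G)\subset N_0^k(G)$. Hence $r(G)\le r_0(G)$.
- **(F2)** For $U\subset V$, every point of $N_0^{|U|+k}(G)$ is a convex combination of points of $N_0^k(G)$ that are integral on $U$. If $G-U$ is bipartite, then $r_0(G)\le|U|$.
- **(F3)** The restriction of a point of $N_\sharp^k(G)$ to an induced subgraph $H$ lies in $N_\sharp^k(H)$. The rank of a disjoint union is the largest rank of its parts.
- **(F4)** For $m\ge2$, both $K_m$ and the inequality of a clique of size $m$ have rank $m-2$.

Our lower bounds come from the next lemma. It extends the observation in [11] that the constant vector $1/(k+2)$ lies in $N^k(G)$.

**Lemma 2.1.** *Let $\pi:a\cdot x\le b$ be valid for $\mathrm{STAB}(G)$. Let $S_0,\dots,S_n$ be stable sets with $a(S_0)<b=a(S_1)=\dots=a(S_n)$. If every node belongs to at most $\Delta$ of the symmetric differences $S_j\triangle S_0$, then $r(\pi)\ge n/\Delta-2$.*

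**Proof.** We show by induction on $k$ that, for any family of stable sets satisfying the last condition,

$$x=\chi^{S_0}+\theta\sum_{j=1}^n(\chi^{S_j}-\chi^{S_0})\in N^k(G)\qquad\text{if }0\le\theta\le\frac1{\Delta(k+2)}.$$

At most $2\Delta$ terms of the sum affect any two given coordinates. On these coordinates $x$ is therefore a convex combination of incidence vectors of stable sets. This settles $k=0$.

For $k>0$, let $\xi_j=(1,\chi^{S_j})$ and

$$Y=(1-n\theta)\xi_0\xi_0^{\mathrm T}+\theta\sum_{j=1}^n\xi_j\xi_j^{\mathrm T}.$$

Then $Y$ is symmetric and $Y\mathbf e_0=\operatorname{diag}(Y)=(1,x)$. Fix a node $v$ and let $J=\{j:v\in S_j\triangle S_0\}$. One of $Y\mathbf e_v$ and $Y(\mathbf e_0-\mathbf e_v)$ is $\theta\sum_{j\in J}\xi_j$, which lies in the required cone. The other is $(1-|J|\theta)(1,x')$, where $x'$ is defined like $x$, omitting the indices in $J$ and using

$$\theta'=\frac{\theta}{1-|J|\theta}\le\frac1{\Delta(k+1)}.$$

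By induction $x'\in N^{k-1}(G)$, and so $x\in N^k(G)$.

If $n>\Delta(k+2)$, we may take $\theta>1/n$, and then $a\cdot x>b$. □

### 2.2. Supermodular functions

A set function $f$ is *supermodular* if $f(A)+f(A')\le f(A\cup A')+f(A\cap A')$ for all $A,A'$. It remains supermodular when $f(\emptyset)$ is increased. The following is a standard uncrossing argument (see [10]).

**Lemma 2.2.** *Let $f$ be supermodular on the subsets of a finite nonempty set $I$, with $f(\emptyset)=0$ and $f\le\gamma$. If a random subset $A$ contains each $v\in I$ with probability $x_v$, then $\mathbb E f(A)\le\gamma\max_{v\in I}x_v$.*

**Proof.** Among the distributions with these marginals that maximize $\mathbb Ef(A)$, choose one maximizing $\mathbb E|A|^2$. Its support is a chain, since otherwise we could move mass from two incomparable sets to their union and intersection. For a chain, the probability that $A\ne\emptyset$ is $\max_v x_v$. □

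### 2.3. Local operations and counter machines

A *marked graph* is a graph with a list of $m$ distinct nodes. A *local operation* is given by a fixed graph $F$ with two lists of $m$ distinct nodes. To apply it, we delete the edges between marked nodes, add a copy of $F$ whose first list is identified with the marked nodes, and take its second list as the new marks. The odd subdivision is a local operation, and so is the clique subdivision in a clique of fixed size. Both are recalled in Section 6.

A *counter machine* has finitely many numbered instructions. One of them is *halt*, at which a step changes nothing. Each of the others has one of two forms:

- add 1 to counter $i$ and go to $\ell'$;
- if counter $i$ is 0 go to $\ell'$, and otherwise subtract 1 from it and go to $\ell''$.

On input $n$, the machine starts at instruction 0, with $n$ in the first counter and 0 in the others. We fix a machine $\mathcal U$ for which it is undecidable whether it halts on a given input [12]. We may assume that it never halts within one step.

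## 3. Linear inequalities and rooted trees

A *formula* is a combination, by conjunctions and disjunctions, of strict homogeneous linear inequalities with integer coefficients. An *alphabet* is a finite set $\Sigma$ of formulas $\psi(X,X')$ in two vectors of $d$ variables. A nonempty word $w=\psi_1\cdots\psi_t$ over $\Sigma$ is *feasible* if there are positive real vectors $X_0,\dots,X_t$ such that $\psi_j(X_{j-1},X_j)$ holds for all $j$.

Let $T$ be a rooted tree with node weights $a$. Its *margin* is the maximum weight of a stable set containing the root, minus the maximum weight of a stable set avoiding it. If $m(v)$ denotes the margin of the subtree rooted at $v$, the usual dynamic programming recursion gives

$$m(v)=a_v-\sum_{u\text{ child of }v}m(u)^+.\tag{3.1}$$

Thus the margin is continuous in the weights, nondecreasing in those at even depth, and nonincreasing in those at odd depth. We call $T$ *positive* if its margin is positive.

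**Lemma 3.1.** *For every formula $\psi$ there is a finite family of rooted trees, having the variables of $\psi$ among their nodes, with the following properties.*

1. *A nonnegative assignment to the variables extends to weights making all the trees positive if and only if it is positive and satisfies $\psi$.*
2. *The union of the trees is bipartite, with all the variables on the left side.*
3. *Two trees share at most one node. Each tree contains at most one variable, and trees containing different variables are disjoint.*

**Proof.** Add the condition $\xi>0$ for each variable $\xi$, and write the formula as a conjunction of clauses $\bigvee_j(A_j>A'_j)$. Here $A_j$ and $A'_j$ are sums of variables, with repetitions allowed. By adding a variable to both sides, we may assume that they are nonempty.

For each clause, introduce auxiliary variables $u,v,y_j,y'_j$. Write $A_j=\xi_j+R_j$, where $\xi_j$ is one summand and $R_j$ is the sum of the others. Consider the conditions

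$$
\begin{aligned}
&v-u>0, && u-\Big(v-\sum_j(y_j-y'_j)^+\Big)^+>0,\\
&y'_j-A'_j>0, && \xi_j-(y_j-R_j)^+>0\qquad\text{for all }j.
\end{aligned}\tag{3.2}
$$

The first line forces $y_j>y'_j$ for some $j$. The second then gives $A_j>y_j>y'_j>A'_j$, so the clause holds.

Conversely, suppose that positive values satisfy the clause. Choose $0<y_j<A_j$ and $y'_j>A'_j$ for all $j$, with $y_j>y'_j$ for at least one $j$. Then $v=\sum_j(y_j-y'_j)^+$ and $u=v/2$ complete a positive solution of (3.2).

By (3.1), each left-hand side in (3.2) is the margin of a rooted tree whose nodes are labelled by variables. Take these trees pairwise disjoint, on new nodes, and choose a bipartition of each. Add one node on the left side for each original or auxiliary variable.

Now join every tree node $z$ to the node of its label $\xi$ by a new path with one or two edges, as the bipartition requires. Regard each edge of this path as a tree with two nodes. Such a tree is positive exactly when its root is the heavier node. Choose the roots so that the path imposes $a_z<a_\xi$ if $z$ has even depth, and $a_z>a_\xi$ if $z$ has odd depth.

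Properties 2 and 3 hold by construction. If all the trees are positive, monotonicity of the margin gives (3.2). Given a positive solution of (3.2), continuity lets us make all the trees positive by choosing each $a_z$ close enough to the value of its label. □

Fix an alphabet $\Sigma$, and apply Lemma 3.1 to each letter. Give the resulting trees the numbers $1,\dots,q$, using different numbers for all the trees of all the letters. Pad the family of each letter with new one-node trees, so that it has exactly one tree with each number.

For $w=\psi_1\cdots\psi_t$ we construct a graph $B=B(w)$. Its $j$-th *layer* is a copy $T_{j,1},\dots,T_{j,q}$ of the family of $\psi_j$. The variables $X'$ of each layer are identified with the variables $X$ of the next.

For each tree $T_{j,p}$, add to its layer three new nodes which form, with its root, a path on four nodes. We call this path its *segment*. The root is the second node of the segment if it is on the right side, and the third otherwise.

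Finally, for each $p$, join the last node of the segment of $T_{j,p}$ to the first node of the segment of $T_{j+1,p}$, for all $j<t$. This gives a path $P_p$. Let $B_p$ be the set of nodes of $P_p,T_{1,p},\dots,T_{t,p}$.

**Lemma 3.2.** *The graph $B$ has the following properties.*

1. *It is bipartite, and each $P_p$ starts on the left side and ends on the right side.*
2. *$B_p$ induces a tree, consisting of $P_p$ and the pairwise disjoint trees $T_{j,p}$, which meet $P_p$ at their roots.*
3. *The word $w$ is feasible if and only if some weights make all the trees $T_{j,p}$ positive.*

**Proof.** Statements 1 and 3 follow from the construction and Lemma 3.1.

For statement 2, we first show that no tree $T$ of the construction meets both $T_{i,p}$ and $T_{j,p}$ when $i<j$. Suppose that one does. Padding trees meet no other tree, so $T_{i,p}$ and $T_{j,p}$ are copies of the same tree. Trees in different layers can meet only at a variable. As $T$ has at most one variable, and a variable belongs to at most two consecutive layers, $T$ lies in layer $i$ or $j$, and $j=i+1$.

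Suppose that $T$ lies in layer $i$, the other case being symmetric. Then $T$ contains one of the variables $X'$ of that layer, and $T_{j,p}$ contains one of the variables $X$ of layer $j$. Hence $T_{i,p}$ contains one of the variables $X$ of layer $i$. This contradicts Lemma 3.1(3).

Thus the trees numbered $p$ are disjoint, and no edge of another tree joins two of them. No such edge has both ends in one of them, since two trees share at most one node. Finally, for $p'\ne p$, every edge of $P_{p'}$ has an end outside $B_p$. □

## 4. A family of graphs and its ranks

Fix an integer $D\ge\max\{q,2\}$. We construct a graph $M=M(w)$, called the *module*.

Start with a complete multipartite graph having $D$ *classes* of $D$ nodes each. Its nodes are the *terminals*. A *pair* is a set of two terminals of the same class. A *team* is a sequence $\tau=(e_1,\dots,e_q)$ of pairs from $q$ different classes.

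For every team $\tau$, add a *block* consisting of a copy $B^\tau$ of $B$ and a clique of *selectors* $z_0^\tau,\dots,z_q^\tau$. Then add the following edges.

- **(E1)** Join $z_0^\tau$ to all of $B^\tau$ and to the terminals in $e_1\cup\dots\cup e_q$. For $p\ge1$, join $z_p^\tau$ to $B^\tau\setminus B_p^\tau$.
- **(E2)** Join each terminal of the class containing $e_p$ to all nodes of the block outside $B_p^\tau\cup\{z_0^\tau,z_p^\tau\}$. Join each terminal of a class containing no pair of $\tau$ to all nodes of the block except $z_0^\tau$.
- **(E3)** For each pair $e$, list the paths $P_p^\tau$ with $e_p=e$ in a fixed order. Join the last node of each to the first node of the next, obtaining a path $P_e$. Join one terminal of $e$ to the first node of $P_e$, and the other to the last.

Let $C$ be the number of terminals and selectors, which does not depend on $w$. Deleting them leaves a bipartite graph by Lemma 3.2(1). Hence

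$$r_0(M)\le C.\tag{4.1}$$

Fix weights on $M$. A pair $e$ is *active* if all the trees $T_{j,p}^\tau$ with $e_p=e$ are positive. A class is *active* if it contains an active pair. For a subset $A$ of a class, let $f(A)$ be the maximum weight of a stable set of $M$ whose set of terminals is $A$.

**Lemma 4.1.** *For any weights, $f$ is supermodular on the subsets of each inactive class. If $w$ is not feasible, at most $q-1$ classes are active.*

**Proof.** Active pairs from $q$ different classes form a team $\tau$ for which all the trees of $B^\tau$ are positive. The second assertion therefore follows from Lemma 3.2(3).

Let $I$ be an inactive class. Delete the other classes and all nodes joined to $I$ in (E2). The deleted nodes are adjacent to every terminal of $I$. So $f(A)$ does not change for nonempty $A\subset I$, and $f(\emptyset)$ can only decrease. It is enough to prove supermodularity after this deletion.

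What remains consists of $I$, some isolated selectors, and the sets

$$W_e=\bigcup_{(\tau,p):\,e_p=e}\big(B_p^\tau\cup\{z_0^\tau,z_p^\tau\}\big)\qquad\text{for the pairs }e\subset I.$$

A team has at most one pair in $I$, so different sets $W_e$ lie in different blocks. The ends of $P_p^\tau$ belong to no $B_{p'}^\tau$ with $p'\ne p$, so (E3) gives no edge between different sets $W_e$. The only terminals of $I$ adjacent to $W_e$ are those of $e$. Consequently,

$$f(A)=\text{constant}+a(A)+\sum_{e\subset I}h_e(A\cap e),$$

where $h_e(A')$ is the maximum weight of a stable subset of $W_e$ with no neighbor in $A'$.

It remains to show that each $h_e$ is supermodular. The selectors $z_0^\tau$ in $W_e$ are adjacent to both terminals of $e$, so we may delete them for the same reason as before. By Lemma 3.2(2), we are left with isolated selectors and the path $P_e$ with its attached trees.

One of these trees has nonpositive margin. If a stable set contains its root, we may replace its part in that tree by a best stable set avoiding the root, without losing weight. So we may also delete this root. The two ends of $P_e$ now lie in different components, and $h_e$ has become modular. □

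Let $G_\mu$ consist of $\mu$ copies $M_1,\dots,M_\mu$ of the module, with all edges between terminals of different copies. Thus any two of its $\mu D$ classes are completely joined.

**Lemma 4.2.** *If $w$ is not feasible and $\mu\ge C$, then $r_0(G_\mu)\le\mu qD$.*

**Proof.** Fix arbitrary weights $a\ge0$. Let $f_i$ be the function $f$ of $M_i$, and put

$$\gamma=\max_{i,A}\big(f_i(A)-f_i(\emptyset)\big)\ge0,\qquad g_i(x)=\sum_{v\in M_i}a_vx_v-f_i(\emptyset).$$

The maximum weight of a stable set of $G_\mu$ is $\gamma+\sum_if_i(\emptyset)$. Since $a$ is arbitrary, it suffices to prove that

$$\sum_i g_i(x)\le\gamma\tag{4.2}$$

holds on $N_0^{\mu qD}(G_\mu)$.

Let $U$ be the union of the active classes of all the modules. Lemma 4.1 gives $|U|\le\mu(q-1)D$. By (F2), we need only consider points $x\in N_0^{\mu D}(G_\mu)$ that are integral on $U$. By (F3) and (4.1), the restriction of such a point to $M_i$ lies in $\mathrm{STAB}(M_i)$.

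Suppose first that $x_v=1$ for some $v\in U$, say in $M_i$. Then $x$ vanishes on the terminals of the other modules. Hence $g_j(x)\le0$ for $j\ne i$, while $g_i(x)\le\gamma$. This gives (4.2).

Otherwise, $x$ vanishes on $U$. Regard its restriction to $M_i$ as the mean of a random stable set $S$. The terminals of $S$ lie in a single inactive class, if there are any. Lemmas 4.1 and 2.2 give

$$g_i(x)\le\sum_I\mathbb E\big[f_i(S\cap I)-f_i(\emptyset)\big]\le\gamma\sum_I\max_{v\in I}x_v,$$

where $I$ runs over the inactive classes of $M_i$. Choose a node attaining the maximum in each inactive class of each module. These nodes form a clique of size at most $\mu D$. By (F4), $x$ satisfies its clique inequality, and (4.2) follows. □

**Lemma 4.3.** *If $w$ is feasible, then $r(G_\mu)\ge\mu D^2/(2q)-2$.*

**Proof.** Choose weights making all the trees of $B$ positive, and scale them so that every margin is at least 1. Give the three new nodes of each segment the margin of its tree as their weight. Let $\alpha_p$ be the maximum weight of a stable subset of $B_p$.

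Fix a stable subset of $P_p$ and complete it optimally in the attached trees. The resulting weight is a constant plus, for each chosen node of $P_p$, the margin associated with its segment. Call the edges of the perfect matching of $P_p$ *links*. Each link lies within a segment, so we obtain two facts:

- Both the odd-numbered and the even-numbered nodes of $P_p$ extend to stable subsets of $B_p$ of weight $\alpha_p$.
- A stable subset of $B_p$ missing both ends of a link has weight at most $\alpha_p-1$.

Use these weights in every copy of $B$. With $\Omega=a(B)+1$, give weight $\Omega$ to each $z_0^\tau$, weight $\Omega-\alpha_p$ to each $z_p^\tau$, and weight 1 to each terminal. By (E1), a stable set has weight at most $\Omega$ in each block, and at most $\Omega-1$ if it contains no selector of that block.

Suppose that a stable set $S$ contains a pair $e$. It then misses both ends of $P_e$, and hence both ends of some link of $P_e$. In the block of this link we have $e_p=e$ for some $p$, and the only selector that $S$ can contain is $z_p^\tau$. So $S$ has weight at most $\Omega-1$ there.

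Let $S_0$ be the stable set of all selectors $z_0^\tau$ in all the modules. The terminals of a stable set $S$ lie in one class, and different pairs of a class use different blocks. Therefore, if $S$ has $j$ terminals,

$$a(S)\le a(S_0)+j-\binom j2\le a(S_0)+1.$$

For each terminal $v$, we construct a stable set $S_v$ attaining this bound. Start with $S_0\cup\{v\}$. In every block with $v\in e_p$ for some $p$, replace $z_0^\tau$ by $z_p^\tau$ and a stable subset of $B_p^\tau$ of weight $\alpha_p$. Along each $P_e$ with $v\in e$, use the even-numbered nodes if $v$ is adjacent to the first node, and the odd-numbered nodes otherwise. By (E1)–(E3), $S_v$ is stable.

A node in the block of $\tau$ belongs to $S_v\triangle S_0$ only if $v$ is one of the $2q$ terminals of $\tau$. A terminal belongs to just one of these differences. Lemma 2.1 now applies with $n=\mu D^2$ and $\Delta=2q$. □

We can now state the main result of this section.

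**Theorem 4.4.** *For every alphabet $\Sigma$ and integer $\rho\ge1$ there are constants $k_0$ and $c$ with the following property. For each fixed $k\ge k_0$, a word $w$ over $\Sigma$ can be transformed in polynomial time into a graph $G(w)$ of pathwidth at most $ck$ such that*

- *$r(G(w))=r_0(G(w))=k$ if $w$ is not feasible;*
- *$r_0(G(w))\ge r(G(w))>\rho k$ if $w$ is feasible.*

*Moreover, for any letters $\psi,\psi'$ there is a local operation taking $G(w\psi\psi')$ to $G(w\psi\psi\psi')$ for all $w$, when these graphs are suitably marked.*

**Proof.** Take $D=4q^2(\rho+1)$, $k_0=CqD$ and $\mu=\lfloor k/(qD)\rfloor$. Let $G(w)$ be the disjoint union of $G_\mu$ and $K_{k+2}$. If $w$ is not feasible, both ranks equal $k$ by Lemma 4.2, (F3) and (F4). If it is feasible, Lemma 4.3 and $\mu\ge k/(2qD)$ give

$$r(G(w))\ge(\rho+1)k-2>\rho k.$$

Call the terminals, the selectors and the nodes of $K_{k+2}$ *global*. Let layer $j$ of $G(w)$ be the union of the $j$-th layers of all the copies of $B$. There are $O(k)$ global nodes, and $O(k)$ nodes in each layer. An edge with no global end lies within a layer, joins consecutive layers, or joins the last layer to the first. The bags formed by the global nodes, the first layer and two consecutive layers therefore give a path decomposition of width $O(k)$.

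For the last assertion, mark the global nodes, the last layer, and the last node of each segment of the preceding layer. Inserting a layer before the last one adds a fixed set of nodes, and changes only edges whose ends are marked or new. These changes depend only on $\psi$ and $\psi'$. The corresponding marks of the new graph are among the old marks and the new nodes, so the insertion is a local operation. □

## 5. Iterating a local operation

Strict inequalities cannot copy a number exactly. We first show that they can still certify an exact computation, by carrying a bound on the error.

A *rule* is a pair $(\Gamma,L)$ of integer matrices with $m$ columns, where $L$ is square. It applies to $y\in\mathbb R^m$ if every entry of $\Gamma y$ is positive, and it produces $Ly$. A *stage* is a finite nonempty set of rules. A sequence of stages *runs* if, from some initial vector, one rule of each stage can be applied in turn.

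**Lemma 5.1.** *Given finitely many stages, we can assign a formula to each so that a sequence of them runs if and only if the corresponding word is feasible.*

**Proof.** Let $\kappa\ge1$ be an integer bounding the $\ell_1$-norms of the rows of all the matrices. We use a positive variable $\varepsilon$ and a vector $Y\in\mathbb R^m$, each coordinate of which is written as the difference of two positive variables. The formula of a stage says that, for one of its rules,

$$\Gamma Y>\kappa\varepsilon\mathbf 1\qquad\text{and}\qquad\|Y'-LY\|_\infty<\varepsilon'-\kappa\varepsilon.$$

Given a run $y_0,\dots,y_t$, take $Y_j=y_j$ and $\varepsilon_j=\eta(2\kappa)^j$, with $\eta>0$ small enough.

Conversely, given a solution, start at $y_0=Y_0$ and follow the rules it selects. If $\|Y_j-y_j\|_\infty\le\varepsilon_j$, the first condition shows that the next rule applies to $y_j$. The second gives $\|Y_{j+1}-y_{j+1}\|_\infty\le\varepsilon_{j+1}$. The claim follows by induction. □

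Let $\mathsf{Init}$ be the stage that requires the first coordinate to be positive and sets all the others to zero. Our words will begin with $\mathsf{Init}$, and all our rules will preserve the first coordinate. By homogeneity we may take it to be 1. The other coordinates are then integers, on which rules can perform affine updates and comparisons. For example, the test $y=\ell$ is written $\ell-1<y<\ell+1$.

We use these coordinates for the counters and the instruction number of $\mathcal U$, and define three more stages:

- $\mathsf{Inc}$ adds 1 to the first counter;
- $\mathsf{Step}$ performs one step of $\mathcal U$, with one rule for each outcome of each instruction;
- $\mathsf{Halt}$ requires the current instruction to be *halt*.

**Theorem 5.2.** *For every integer $\rho\ge1$ and every sufficiently large $k$, there are a local operation $\Phi$ and a computable sequence of marked graphs $G_n$ with $r_\sharp(G_n)=k$ such that*

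- *if $\mathcal U$ does not halt on $n$, then $r_\sharp(\Phi^t(G_n))=k$ for all $t$;*
- *if $\mathcal U$ halts on $n$, then $r_\sharp(\Phi^t(G_n))>\rho k$ for all large $t$.*

*In particular, for this fixed $\Phi$ it is undecidable whether iteration ever raises the rank of a given marked graph of rank $k$.*

**Proof.** By Lemma 5.1, the word

$$w_{n,t}=\mathsf{Init}\ \mathsf{Inc}^n\ \mathsf{Step}^{t+1}\ \mathsf{Halt}$$

is feasible exactly when $\mathcal U$ halts on $n$ within $t+1$ steps. In particular, $w_{n,0}$ is never feasible. Apply Theorem 4.4, with $G_n=G(w_{n,0})$ and the operation $\Phi$ that inserts another $\mathsf{Step}$. Then $\Phi^t(G_n)=G(w_{n,t})$. □

**Remark 5.3.** The rank of a single graph is computable. Hence the number of applications of $\Phi$ before the first increase, when there is one, is not bounded by any computable function of the size of the initial graph.

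The same construction applies to the recognition of graphs of bounded rank. Below, monadic second-order sentences may quantify over sets of nodes and sets of edges.

**Theorem 5.4.** *There is a constant $c$ such that, for every sufficiently large fixed $k$, the following hold on the graphs of pathwidth at most $ck$.*

1. *Deciding whether $r_\sharp(G)\le k$ is coNP-complete.*
2. *No monadic second-order sentence is equivalent to $r_\sharp(G)\le k$.*

**Proof.** 1. If $r_\sharp(G)>k$, some facet inequality of $\mathrm{STAB}(G)$ fails on $N_\sharp^k(G)$, and it has polynomial encoding length. Its validity for $\mathrm{STAB}(G)$ can be checked by dynamic programming. Its failure can be checked because optimization over $N_\sharp^k(G)$ is polynomial for fixed $k$ [11]. So the problem is in coNP.

It is NP-complete to decide whether given integers, written in binary, can be assigned signs so that their sum is zero [7]. Use two integer coordinates $s,y$ and four stages. Two of them perform $y\mapsto2y$ and $y\mapsto2y+1$. The third has the two rules $(s,y)\mapsto(s\pm y,0)$. The fourth, $\mathsf{Zero}$, tests $s=0$.

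After $\mathsf{Init}$, read each integer bit by bit and apply the third stage. End with $\mathsf{Zero}$. This word has linear length, and it is feasible exactly when suitable signs exist. Theorem 4.4 gives coNP-hardness.

2\. Let $\mathsf{Up}$ and $\mathsf{Down}$ add 1 to $s$ and subtract 1 from it. The graph

$$G(\mathsf{Init}\ \mathsf{Up}^n\ \mathsf{Down}^m\ \mathsf{Zero}),\qquad n,m\ge2,$$

has rank greater than $k$ exactly when $n=m$. It is obtained by gluing a graph depending only on $n$ to a graph depending only on $m$. Their common boundary has fixed size: it consists of the global nodes, the first layer and the last $\mathsf{Up}$ layer.

By Courcelle's recognizability theorem [5], a sentence partitions the graphs with a labelled boundary of fixed size into finitely many classes, so that replacing a graph by another of its class in a gluing preserves the truth of the sentence. Two values $n\ne n'$ must give the same class. Taking $m=n$ shows that the sentence does not express $r_\sharp(G)\le k$. □

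## 6. Lifting, odd subdivision and clique subdivision

Let $\pi:a\cdot x\le b$ define a facet of $\mathrm{STAB}(G)$ with full support, where $G$ has at least four nodes. The *strength* of an edge $e$ is the maximum of $a(S)-b$ over the stable sets $S$ of $G-e$. Each of the following steps produces a facet of the stable set polytope of the new graph.

- **Lifting** [13,14]. Add a node with neighborhood $T$. Its coefficient is $\gamma=b-\max\{a(S):S\text{ stable},\ S\cap T=\emptyset\}$.
- **Odd subdivision** [16, Proposition 2]. Replace an edge of strength $\gamma>0$ by a path with two new inner nodes. Give both the coefficient $\gamma$, and add $\gamma$ to $b$.
- **Clique subdivision in a triangle** [1, Proposition 6.2]. Do the same to an edge whose ends have a common neighbor $h$. In addition, join both new nodes to $h$ and add $\gamma$ to $a_h$. (Besides $\gamma>0$, the proof in [1] uses only that $\pi$ is a nontrivial facet other than the inequality of the triangle.)

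We will propose a value $\gamma>0$ for each step and verify it afterwards. A *witness* for a lifting is a tight stable set containing the new node. A witness for a subdivision is a set of weight $b+\gamma$ whose only edge is the one to be subdivided. If a step has a witness and its resulting inequality is valid, the proposed value is the correct one.

Validity need only be checked at the end. Indeed, at each step every stable set extends to a stable set of the new graph with the same slack.

We start from the clique inequality of $K_5$, with nodes $h,g,g',o,o'$. The node $h$ is kept throughout, and the other names are reused in each of the following procedures.

**Creating a register of value $c$.** Given a triangle $h,g,g'$, perform four steps, all with $\gamma=c$.

1. Apply the clique subdivision to $[g,g']$, obtaining the path $g,u_3,u_4,g'$.
2. Apply the odd subdivision to $[g,u_3]$, obtaining the path $g,u_1,u_2,u_3$.
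3. Lift a node $v$ with neighbors $g,u_1,u_2$.
4. Lift a node $v'$ with neighbors $v,u_1,u_2,u_3,u_4$.

The edge $[v,v']$, and later the path replacing it, is the *wire* of the register. We begin by creating a register of value 1 in $K_5$.

**Reading a register of value $c$.** Apply the odd subdivision, with $\gamma=c$, to the edge of the wire at $v$. The two new nodes form a *token* $Q$ of value $c_Q=c$. Its *head* is the node nearer to $v$ along the wire. Each token is used at most once below.

**A gate.** Take disjoint nonempty sets $\mathcal Q,\mathcal Q'$ of unused tokens, of total values $\Lambda,\Lambda'$. Let $c=\min\{\Lambda,\Lambda'\}$, and lift three nodes in this order.

| Node | Neighbors | Coefficient |
|---|---|---|
| $g$ | $h$ and the nodes of $\mathcal Q$ | $\Lambda$ |
| $g'$ | $h$, $g$ and the nodes of $\mathcal Q'$ | $\Lambda'$ |
| $f$ | $h$ and the nodes of $\mathcal Q\cup\mathcal Q'$ | $c$ |

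Then create a register of value $c$ on the triangle $h,g,g'$.

**A test.** Take unused tokens $Q,Q',R_1,\dots,R_{k+3}$ with $\delta=c_Q-c_{Q'}\ge0$. Lift $g,g',f$ as in a gate with $\mathcal Q=\{Q\}$ and $\mathcal Q'=\{Q'\}$, but create no register. Then, for $i=1,\dots,k+3$, lift a node $z_i$ adjacent to $h,g,z_1,\dots,z_{i-1}$ and to the nodes of $Q\cup R_i$. Its coefficient is $c_{R_i}+\delta$.

**Lemma 6.1.** *After any sequence of reads, gates and tests, the proposed inequality is valid for the stable set polytope. If $\delta=0$ in every test, its $N_0$-rank is at most 3.*

**Proof.** For a register, let $W=\{g,u_1,u_2,u_3,u_4,v,v'\}$. The triangles $\{v,u_1,u_2\}$ and $\{v',u_3,u_4\}$ cover $W\setminus\{g\}$. The triangles $\{g,v,u_1\}$ and $\{u_2,v',u_3\}$ cover $W\setminus\{u_4\}$.

We claim that the following inequalities have $N_0$-rank at most 2:

$$x(W)+x_{g'}+x_o+x_{o'}\le3\quad\text{for the first register},\tag{6.1}$$

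$$x(W)+x_{g'}+x_f+x(Q)+x(Q')\le4\quad\text{for a gate, }Q\in\mathcal Q,\ Q'\in\mathcal Q',\tag{6.2}$$

$$x_g+x_{g'}+x_f+x(Q)+x(Q')\le2\quad\text{for a test},\tag{6.3}$$

$$x_{u_1}+x_{u_2}+x(\text{wire})\le m+1\quad\text{for a register read }m\text{ times}.\tag{6.4}$$

By (F2) and (F4), it suffices to fix one variable to 0 or 1 and use edge and triangle inequalities. When it is fixed to 1, its neighbors vanish. The table lists the sets to use.

| Inequality | Variable | Value 0 | Value 1 |
|---|---|---|---|
| (6.1) | $x_{g'}$ | $W\setminus\{g\}$, $\{g,o,o'\}$ | $W\setminus\{u_4\}$ |
| (6.2) | $x_f$ | $W\setminus\{g\}$, $Q\cup\{g\}$, $Q'\cup\{g'\}$ | $W\setminus\{u_4\}$, $\{u_4,g'\}$ |
| (6.3) | $x_f$ | $Q\cup\{g\}$, $Q'\cup\{g'\}$ | $\{g,g'\}$ |
| (6.4) | $x_v$ | $\{u_1,u_2,v'\}$, the $m$ tokens | the perfect matching of the wire |

The proposed inequality has

$$a_h=1+\sum c,\qquad b=1+\sum c\,(m+2),$$

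where the sums run over the registers. If $x_h=1$, only the nodes in (6.4) remain. The inequality then follows by adding $c$ times (6.4) over all registers.

If $x_h=0$, it is the sum of the following inequalities.

- Inequality (6.1).
- For each unused token $Q$, its edge inequality multiplied by $c_Q$.
- For each gate, the inequalities (6.2) with multipliers $c\,c_Qc_{Q'}/(\Lambda\Lambda')$, the triangles $Q\cup\{g\}$ with multipliers $c_Q(1-c/\Lambda)$, and the triangles $Q'\cup\{g'\}$ with multipliers $c_{Q'}(1-c/\Lambda')$. Their right-hand sides add up to $\Lambda+\Lambda'+2c$.
- For each test, (6.3) with multiplier $c_{Q'}$, the triangles $R_i\cup\{z_i\}$ with multipliers $c_{R_i}$, and the clique $Q\cup\{g,z_1,\dots,z_{k+3}\}$ with multiplier $\delta$.

This proves validity. If every $\delta$ is zero, all the inequalities used have $N_0$-rank at most 2. Applying (F2) to $h$ gives the bound. □

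**Lemma 6.2.** *All the proposed coefficients are correct, so the resulting inequality defines a facet with full support. If $\delta>0$ in some test, its $N$-rank is greater than $k$.*

**Proof.** Between procedures we have two tight stable sets. Both contain the head of every token and the node $u_1$ of every register. The first, $S$, also contains $o$ and every $u_3$. The second, $S'$, also contains $h$. Before the first register is created, they are $\{o\}$ and $\{h\}$.

For a read, $(S'\setminus\{u_1\})\cup\{v,v'\}$ is a witness.

For the lifting of $g$ or $g'$, remove from $S$ the heads in $\mathcal Q$ or $\mathcal Q'$, respectively, and add the new node. For $f$, remove the heads in both sets, and add $f$ and one of $g,g'$ of larger weight.

For the first step in creating a register, remove those same heads and add $f,g,g'$. In the initial $K_5$, use $\{g,g'\}$ instead. Adding $u_3$ to this set gives a witness for the second step. For the last two steps, use $S'\cup\{v\}$ and $S'\cup\{v'\}$, with $S'$ as it was before the procedure.

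For a test, let

$$S_0=\big(S\setminus(Q\cup Q')\big)\cup\{f,g'\},\qquad S_i=(S_0\setminus R_i)\cup\{z_i\}.$$

These sets are stable, with $a(S_0)=b-\delta$ and $a(S_i)=b$. So $S_i$ is a witness for $z_i$. Together with Lemma 6.1, this proves the first assertion.

The last construction works at any later time, using the current $S$ and $b$. The $k+3$ sets $S_i\triangle S_0$ are disjoint. If $\delta>0$, Lemma 2.1 gives rank at least $k+1$. □

**Theorem 6.3.** *For every $k\ge3$ there is a local operation $\Phi$, given by a fixed finite sequence of liftings, odd subdivisions and clique subdivisions in triangles, with the following property. From $n$ we can compute a marked graph and a facet $\pi_0$ of its stable set polytope such that iterating $\Phi$ produces facets $\pi_1,\pi_2,\dots$ with full support, and*

- *$r_\sharp(\pi_t)\le3$ if $\mathcal U$ does not halt on $n$ within $t$ steps;*
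- *$r_\sharp(\pi_t)>k$ otherwise.*

*In particular, it is undecidable whether all the facets generated by $\Phi$ from a given facet have rank at most $k$.*

**Proof.** Describe a configuration of $\mathcal U$ by its counters $n_i$ and by the indicators $s_\ell\in\{0,1\}$ of the current instruction. If instruction $\ell$ tests counter $i$, then $\min\{s_\ell,n_i\}$ is 1 when that instruction is executed with a subtraction, and is 0 otherwise. The next configuration is an integer linear function of the present one and these minima. It is therefore computed by a fixed sequence of additions, subtractions and minima.

Store each integer as the difference of the values of two registers. Reads and gates can copy values, add them, and take minima of sums. This handles addition and subtraction of stored integers. It also handles their minimum, since

$$\min\{y_1-y_2,\ y_3-y_4\}=\min\{y_1+y_4,\ y_3+y_2\}-(y_2+y_4).$$

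From the first register, build distinct registers storing the initial configuration on input $n$. Let $\pi_0$ be the resulting facet. Mark $h$ and, for each of these registers, the ends of the edge of its wire at $v$.

The operation $\Phi$ computes the next configuration in distinct new registers. It then performs a test, with $Q$ and $Q'$ read from the two registers storing $s_{\mathrm{halt}}$, and the $R_i$ read from the first of them. Finally, it moves the marks to the new registers. Every step refers only to marked or newly created nodes, so $\Phi$ is local.

In the $t$-th test, $\delta$ is 1 if $\mathcal U$ has halted within $t$ steps, and is 0 otherwise. Lemmas 6.1 and 6.2 complete the proof. □

**Remark 6.4.** We do not know whether Theorem 5.2 holds for small values such as $k=2$, or for an operation composed only of subdivisions. Our lower bounds rest on clique-like inequalities, and we make no claim for the semidefinite operator $N_+$.
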